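# Natural Forgetting without Convexity: A Capacity Law and a Storage Threshold for Continual Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner cannot revisit old tasks, so it is attractive to let ordinary forgetting do the work of unlearning. Existing certificates for this approach rely on contraction, and on non-convex tasks the noise they require grows with the length of the stream. We show that a finite number of parameters can take the place of contraction. Consider $\ell_2$-regularized continual learning with $d$ parameters and weight $\lambda$, on an arbitrary sequence of $T$ tasks that are $L$-Lipschitz and $M$-smooth. Each task is deleted independently with probability $p$. Let
$$\sigma_*=\frac L\lambda\sqrt{\frac M\lambda+pd}.$$
With per-task noise a polylogarithmic factor above $\sigma_*/\varepsilon$, an algorithm that stores only its model is $(\varepsilon,\delta)$-indistinguishable from equally noisy retraining, for all but a negligible fraction of requests. On long streams this level is optimal: for noise $\sigma$ a logarithmic factor below $\sigma_*$, every unlearning algorithm needs $\exp(\Omega(\min\{d,pT,\sigma_*^2/\sigma^2\}))$ bits. Thus Hessians, or any other summary of polynomial size, save at most a polylogarithmic factor in noise. Some exceptional requests are unavoidable, since certifying all of them with polynomial storage forces the noise to grow like $\sqrt T$.

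## 1 Introduction

Certified unlearning asks that a model, after a deletion request, be statistically indistinguishable from one retrained without the deleted data (Guo et al. (2020); Sekhari et al. (2021); Neel et al. (2021)). Continual learning makes this difficult. Tasks arrive in an order that the learner does not control, their data are discarded after use, and a request may name a task from long ago.

Anonymous (n.d.) formalized this problem and gave two methods. *Natural forgetting* stores nothing: later tasks shrink the influence of a deleted task, and noise hides the remainder. The *Hessian-based* method stores $O(Td^2)$ numbers and corrects the model, so that less noise is needed. Both analyses assume strong convexity. Hu et al. (2026) allow negative curvature, but the contraction factor then exceeds one, and their noise bound for natural forgetting grows exponentially with the age of the deleted task.

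Two questions remain. First, does natural forgetting survive without convexity? The evidence suggests that it does not, because a non-convex loss can preserve the trace of a data point indefinitely (Jagielski et al. (2023); Annamalai (2024); Cebere et al. (2025)). Second, how much can storage improve on it? We answer both questions for long streams and independent requests. Appendix A discusses related work.

Our contributions are as follows.

- **A capacity law.** A noisy sequential process with a $d$-dimensional output reveals very little about a random perturbation of its steps. The bound depends on the fraction of steps perturbed and on $d$, and only logarithmically on the size of the output. It does not otherwise depend on the number of steps (Theorem 3.1).
- **Unlearning a constant fraction of a stream without storage.** Noise $\tilde O(\sigma_*/\varepsilon)$ certifies almost every request on every task sequence, against an observer who knows all tasks, their order and the request (Theorem 4.1). Composing Gaussian mechanisms would require noise of order $(L/\lambda)\sqrt{pT}/\varepsilon$. To our knowledge, ours is the first certificate for non-convex tasks whose noise is polylogarithmic in $T$ at a constant deletion rate.
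- **A matching lower bound for all algorithms.** Slightly below $\sigma_*$, the required storage jumps from one model to a superpolynomial number of bits. Certifying every request with polynomial storage requires noise $\tilde\Omega((L/\lambda)p\sqrt T)$, so no worst-case analysis can recover our upper bound (Theorem 5.1).

## 2 Problem Formulation for Continual Learning-Unlearning

We use the two-stage model of Anonymous (n.d.), with noise also allowed during learning. Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

### 2.1 Continual learning model in Stage I

Task $t\in[T]$ has an empirical loss $F_t:\mathbb R^d\to\mathbb R$. The sequence of tasks is arbitrary.

**Assumption 2.1.** *Each $F_t$ is $L$-Lipschitz and has an $M$-Lipschitz gradient, and $\lambda\ge2M$.*

The $\ell_2$-regularized update is
$$\Psi_t(w)=\arg\min_z\ F_t(z)+\tfrac\lambda2\|z-w\|^2 .$$
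Put $\Delta=L/\lambda$ and $\kappa=M/\lambda$, so that $\sigma_*=\Delta\sqrt{\kappa+pd}$. The optimality condition $\Psi_t(w)=w-\nabla F_t(\Psi_t(w))/\lambda$ gives
$$\|\Psi_t(w)-w\|\le\Delta,\qquad \|\Psi_t(w)-\Psi_t(w')\|\le\frac{\|w-w'\|}{1-\kappa}\le e^{2\kappa}\|w-w'\|. \tag{1}$$

### 2.2 Certified unlearning model in Stage II

After round $t$, the system may receive a set of task indices to delete. Let $S_{\le t}$ be the union of the requests so far. *Retraining without $S$* treats the tasks in $S$ as empty. It starts at $w_0=0$ and runs
$$w_t=\begin{cases}\Psi_t(w_{t-1})+\sigma\xi_t,&t\notin S,\\ w_{t-1}+\sigma\xi_t,&t\in S,\end{cases}\qquad \tilde w_t=w_t+\nu\xi'_t. \tag{2}$$
Here $\xi_t,\xi'_t$ are independent standard Gaussian vectors, and $\tilde w_t$ is the published model. Let $P_S$ be the law of $\tilde w_T$. The earlier papers study $\sigma=0$.

### 2.3 Problem formulation with noise and storage objectives

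Write $P\approx_{\varepsilon,\delta}Q$ if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$. Let $\delta_\varepsilon(P,Q)$ be the least such $\delta$.

**Definition 2.1.** *On a given task sequence, an algorithm $(\varepsilon,\delta)$-certifies a request history at time $T$ if the law $Q$ of its published model satisfies $Q\approx_{\varepsilon,\delta}P_{S_{\le T}}$.*

For $\mathbf p\in[0,1]^T$, let $\pi_{\mathbf p}$ be the law of a set that contains each $t$ independently with probability $p_t$. We write $\pi_p$ when all rates equal $p$. The rates may depend on the tasks, but requests do not depend on the algorithm's coins. We ask how much noise and storage are needed to certify most requests drawn from $\pi_{\mathbf p}$.

## 3 Preliminary Results on the Capacity of a Noisy Model

We begin with a statement about general Markov chains. Let $X_1,\dots,X_N$ be independent and finite-valued, each equal to a default value $\emptyset$ with probability at least $1-h$, where $h\le1$. Given $X=x$, let $Y_0,\dots,Y_N$ be a Markov chain with a fixed initial law and kernels $K_j^{x_j}$ satisfying
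$$\left|\frac{dK_j^{x_j}(y,\cdot)}{dK_j^{\emptyset}(y,\cdot)}-1\right|\le\gamma . \tag{3}$$
The output $W\in\mathbb R^d$ is a randomized function of $Y_N$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Let $Q_x$ be its law given $X=x$, and let $\bar Q=\mathbb E\,Q_X$.

**Theorem 3.1.** *Let $0<\varepsilon\le1$, $\Lambda\ge1$, $R\ge\sigma$ and $B=d\ln(R/\sigma)+\Lambda$. If*
$$64\,\gamma\,\big(\Lambda+\sqrt{hB\Lambda}\big)\le\varepsilon, \tag{4}$$
*then $\mathbb E\,\delta_\varepsilon(Q_X,\bar Q)\le6e^{-\Lambda}+2\bar Q(\|W\|_\infty>R)$.*

Appendix B contains the proof. Composition would charge for all of the roughly $hN$ perturbed steps. In (4), $N$ is replaced by $B$, the number of nats that the output can hold. A chain can devote its capacity to any particular perturbation, but it cannot do so for most perturbations at once. No contraction or mixing is assumed.

## 4 Natural Forgetting without Convexity

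Theorem 3.1 suggests that a retrained model forgets *which* tasks were removed. It can still record *how many* were removed. Algorithm 1 matches this number by skipping incoming tasks at random, which we call *decoy deletions*. The decoys need not overlap the tasks that are actually requested. Taking $q_t=0$ gives the plain noisy learner.

Given an upper bound $p\in(0,1]$ on the deletion rates, set
$$\tau=\max\{1,\lfloor 1/(\kappa+p)\rfloor\},\qquad \nu^2=2\tau\sigma^2 .$$

**Algorithm 1: Natural forgetting with decoy deletions.** Start at $w_0=0$. In each round $t$:

1. *Stage I.* Choose a rate $q_t\in[0,p]$, possibly using the requests received so far.
2. With probability $q_t$ set $w_t=w_{t-1}+\sigma\xi_t$. Otherwise set $w_t=\Psi_t(w_{t-1})+\sigma\xi_t$. Discard the task.
3. *Stage II.* Receive any request, and publish $w_t+\nu\xi_t'$.

For a fixed request history, the model published at time $T$ has law $\bar P_{\mathbf q}:=\mathbb E_{S'\sim\pi_{\mathbf q}}P_{S'}$.

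**Theorem 4.1.** *Let $0<\varepsilon\le1$, $0<\beta,\delta\le1/2$, $\rho\ge0$ and $\Lambda=\ln\frac{Td}{p\beta\delta}$. Suppose that*
$$\sigma\ \ge\ C\Lambda^{5/2}\,\frac\Delta\varepsilon\sqrt{\kappa+pd+\rho^2}. \tag{5}$$
*Fix any tasks satisfying Assumption 2.1 and any $\mathbf p\in[0,p]^T$. With probability at least $1-\beta$ over $S\sim\pi_{\mathbf p}$,*
$$\bar P_{\mathbf q}\approx_{\varepsilon,\delta}P_S\qquad\text{for every }\mathbf q\in[0,p]^T\text{ with }\|\mathbf q-\mathbf p\|_2\le\rho .$$
*With $\kappa$ replaced by $1$, the same holds for arbitrary measurable update maps satisfying $\|\Psi_t(w)-w\|\le\Delta$.*

Appendix C contains the proofs for this section. When the rates are known, $\mathbf q=\mathbf p$ gives noise $\tilde O(\sigma_*/\varepsilon)$, even if all requests arrive at the end. Without decoys, the bound for $m=pT$ expected deletions is $\tilde O\big((\Delta/\varepsilon)\sqrt{\kappa+m(m+d)/T}\big)$. The last sentence of the theorem covers any training routine whose net update on each task is clipped.

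Since $\mathbf q$ may depend on the requests, an unknown rate can be estimated with one counter.

**Corollary 4.2.** *Suppose that, independently across tasks, each task is requested with an unknown probability $p_0\le p$, after a random delay of at most $H$ rounds. Run Algorithm 1 with $q_t=\min\{p,|S_{\le t-1}|/t\}$ and*
$$\sigma\ge C\Lambda^{7/2}(\Delta/\varepsilon)\sqrt{\kappa+pd+p^2H}.$$
*With probability at least $1-\beta$, the request history is $(\varepsilon,\delta)$-certified at every time $t\le T$.*

The certificates make no statistical assumption on the tasks. To measure the cost of the noise, we record the standard descent bound for stationary streams.

**Proposition 4.3.** *Suppose that the tasks are i.i.d. and independent of the requests, and that $p\le1/2$. Let $F=\mathbb EF_t$ satisfy $F(0)-\inf F\le F_0$. Then Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\tilde w_t)\|^2=O\!\left(\frac{\lambda F_0}T+\kappa L^2\Big(1+\frac{d\sigma^2}{\Delta^2}\Big)\right).$$

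Take $\lambda\propto\sqrt T$ and $\sigma=\tilde O(\sigma_*/\varepsilon)$, with the other parameters fixed. The bound is then $\tilde O(T^{-1/2})$, the usual rate without unlearning, although a constant fraction of the stream is deleted.

## 5 Limits of Hessian-Based and All Other Storage-Based Algorithms

A *$b$-bit algorithm* sees all $T$ tasks and stores $b$ bits, including its model. It then receives $S$ and publishes a model. It may use unlimited computation and an unlimited random string, independent of the tasks and the request, which is available in both phases at no cost.

**Theorem 5.1.** *Let $\ell=\ln T$ and $\sigma_0=\Delta\sqrt\kappa/(1600\ell)$. Suppose that $p\le1/4$, $\min\{d,pT\}\ge C$, and*
$$T\ge Cd^2\ell^2(1/\kappa+pd),\qquad \nu\le\sqrt T\max\{\sigma,\sigma_0\}. \tag{6}$$

*(a) Let $0\le\sigma\le\sigma_*/(C\ell)$. Suppose that a $b$-bit algorithm, on every task sequence satisfying Assumption 2.1, $(1,1/20)$-certifies $S\sim\pi_p$ with probability at least $9/10$. Then*
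$$b\ge\tfrac14\exp\big(c\min\{d,\ pT,\ \sigma_*^2/\sigma^2\}\big).$$

*(b) Let $k$ be an integer with $C\le k\le\min\{d,pT\}/2$, and let $\sigma\le\Delta p\sqrt T/(Ck\ell)$. Suppose that a $b$-bit algorithm, on every such task sequence, $(1,1/20)$-certifies every request of size at most $pT$. Then $b\ge\frac14e^{ck}$.*

Appendix D contains the proof. The first half of the hard stream records noisy information about $S$ in the signs of the coordinates. The second half uses these signs as an address into a large random table. An unlearning algorithm must prepare for exponentially many addresses. The hard tasks necessarily have long descriptions, since otherwise they could be stored.

To compare the two theorems, assume (6) and $\min\{d,pT\}\ge2\ell^2$, and fix $\varepsilon=1$ and constant $\beta,\delta$.

| Noise level | Storage needed to certify most requests |
|---|---|
| $\sigma\ge C\ell^{5/2}\sigma_*$ | $O(d\ell)$ bits, the model alone |
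| $\sigma\le\sigma_*/(C\ell)$ | $T^{\Omega(\ln T)}$ bits |

For the first row, round $w_T$ to a grid of mesh $c\nu\delta/\sqrt d$ in a box of polynomially many cells per side. This changes the published law by $O(c\delta)$ in total variation. The second row rules out per-task Hessians, derivatives of any fixed order, and replay buffers of polynomial size. Part (b), with $k=\lfloor\ell^2\rfloor$, shows why Theorem 4.1 must leave some requests uncertified.

## 6 Conclusion

Natural forgetting does not require convexity, because limited capacity erases the identity of randomly deleted tasks. On long non-convex streams, this makes an algorithm with no extra storage optimal, up to polylogarithmic factors in noise, among all algorithms with polynomial storage.

The results concern non-adaptive requests and noisy retraining. As in the original framework, they certify each published model separately. We have not determined the threshold on streams shorter than (6), or the exact logarithmic factors.

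## A Related Works

**Forgetting through noise.** Feldman et al. (2018) showed that noisy non-expansive iterations hide early data, and Lemma C.1 adapts their shift argument. Extensions beyond non-expansive updates include Asoodeh & Diaz (2023), Kong & Ribero (2024), Chien & Li (2024) and Bravo et al. (2025). Koloskova et al. (2025) certify unlearning by noisy fine-tuning on retained data. These guarantees hold for every choice of affected data. In our setting, guarantees of that kind are subject to Theorem 5.1(b).

**Capacity.** Ganguli et al. (2008) bounded the total Fisher memory of a noisy linear network by its dimension. Cheng (2026) derives catastrophic forgetting from finite capacity when tasks are independent and random. Our tasks are fixed and known to the observer, and we prove two-sided indistinguishability with logarithmic dependence on $\delta$.

**Storage.** Cherapanamjeri et al. (2025) and Radić et al. (2026) prove memory lower bounds for unlearning, in terms of hypothesis classes and retraining targets respectively. Our bound identifies the noise level at which the need for storage appears.

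**Techniques.** We use forward and reverse hypercontractivity with their usual tensorization (Ahlswede & Gács (1976); Borell (1982); Mossel et al. (2013)). Gavinsky et al. (2007) used hypercontractivity to show that a short message says little about a random query. Braverman et al. (2016) combined bounded likelihood ratios with a communication bottleneck. Lemma D.3 is a variant of the entropy bound for random access codes (Nayak (1999)).

## B Missing Details from Section 3

For a positive random variable $U$ and $a\ne0$, write $\|U\|_a=(\mathbb EU^a)^{1/a}$. Fix
$$2\le a\le1/(32\gamma),\qquad \eta=180\,ah\gamma^2 .$$
Then $\gamma\le1/64$ and $\eta\le1/2$.

**Lemma B.1.** *For bounded positive $f$, let $\mathsf Tf(x)=\mathbb E[f(Y_N)\mid X=x]$. Then*
$$\|\mathsf Tf(X)\|_a\le\|f(Y_N)\|_{1+\eta},\qquad \|\mathsf Tf(X)\|_{-a}\ge\|f(Y_N)\|_{1-\eta}.$$

*Proof. One step.* Let $N=1$ with a fixed initial state, and put $\bar K=\mathbb EK^X$. Normalize $\int f\,d\bar K=1$, and let $V=\int|f-1|\,d\bar K\le2$.

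By (3), $|d\bar K/dK^\emptyset-1|\le h\gamma$. Hence $r_x=dK^x/d\bar K$ satisfies $|r_\emptyset-1|\le2h\gamma$, and $|r_x-1|\le4\gamma$ for all $x$. The function
$$u(x)=\mathsf Tf(x)-1=\int(r_x-1)(f-1)\,d\bar K$$
therefore has $\mathbb Eu=0$, $|u|\le8\gamma\le1/(4a)$ and $\mathbb Eu^2\le20h\gamma^2V^2$. On this range, Taylor's theorem gives $(1+u)^{\pm a}\le1\pm au+\frac32a^2u^2$. It follows that
$$\ln\|\mathsf Tf\|_a\le30ah\gamma^2V^2=\eta V^2/6,\qquad \ln\|\mathsf Tf\|_{-a}\ge-\eta V^2/6 .$$

Let $\mathsf D_s$ be the Rényi divergence of order $s$ of $f\bar K$ from $\bar K$. Cauchy–Schwarz gives $V^2/4\le1-(\int\sqrt f\,d\bar K)^2$. Thus $\mathsf D_s\ge\mathsf D_{1/2}\ge V^2/4$ for $s\ge1/2$, and
$$\ln\|f\|_{1+\eta}=\frac{\eta}{1+\eta}\mathsf D_{1+\eta}\ge\frac{\eta V^2}6,\qquad \ln\|f\|_{1-\eta}=-\frac\eta{1-\eta}\mathsf D_{1-\eta}\le-\frac{\eta V^2}4 .$$
This proves both inequalities for one step.

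*Induction.* Write $\mathsf Tf(x)=\int\mathsf T^yf(x_{2:N})\,K_1^{x_1}(dy)$, where $\mathsf T^y$ is the operator of the remaining chain started at $y$. Minkowski's inequality and the induction hypothesis give
$$\|\mathsf Tf(x_1,X_{2:N})\|_a\le\int G\,dK_1^{x_1},\qquad G(y)=\mathbb E[f(Y_N)^{1+\eta}\mid Y_1=y]^{1/(1+\eta)} .$$
Take the $a$-norm over $X_1$ and apply the one-step inequality to $G$. The result is at most $\|G(Y_1)\|_{1+\eta}=\|f(Y_N)\|_{1+\eta}$.

The second inequality follows in the same way from the reverse Minkowski inequality for the exponent $-a$. A random initial state is an extra step with a constant input. ∎

**Proof of Theorem 3.1.** Take $a=2\Lambda/\varepsilon$. By (4), $2\le a\le1/(32\gamma)$ and $2B\eta=720\Lambda Bh\gamma^2/\varepsilon\le\varepsilon/2$.

Given $Y_N=y$, the output has a positive density $k(w\mid y)\le k_0:=(2\pi\sigma^2)^{-d/2}$. Let $\bar q$ be the density of $\bar Q$, and let $\mathcal T=\{w:\bar q(w)\ge k_0e^{-B}\}$. Then
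$$\bar Q(\mathcal T^c)\le\bar Q(\|W\|_\infty>R)+(2R)^dk_0e^{-B}\le\bar Q(\|W\|_\infty>R)+e^{-\Lambda}.$$

Put $f_w=k(w\mid\cdot)/\bar q(w)$ and $\mathcal L_w=\mathsf Tf_w(X)=(dQ_X/d\bar Q)(w)$. For $w\in\mathcal T$ we have $\mathbb Ef_w(Y_N)=1$ and $f_w\le e^B$. Hence $\|f_w\|_{1+\eta}\le e^{B\eta}$ and $\|f_w\|_{1-\eta}\ge e^{-2B\eta}$. Lemma B.1 now gives $\mathbb E\mathcal L_w^{\pm a}\le e^{a\varepsilon/2}$, so
$$\mathbb E(\mathcal L_w-e^\varepsilon)_++\mathbb E(1-e^\varepsilon\mathcal L_w)_+\le(e^\varepsilon+1)e^{-a\varepsilon/2}\le4e^{-\Lambda}.$$
For $w\notin\mathcal T$ the left side is at most $2$, since $\mathbb E\mathcal L_w=1$. Its integral against $\bar Q$ bounds $\mathbb E\,\delta_\varepsilon(Q_X,\bar Q)$, which proves the theorem. ∎

## C Missing Details from Section 4

### C.1 Proof of Theorem 4.1

Call two laws *$g$-close* if their Rényi divergences of every order $a>1$, in both directions, are at most $ag^2/2$. We use the following facts from Bun & Steinke (2016).

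- $\mathcal N(x,\sigma^2I)$ and $\mathcal N(y,\sigma^2I)$ are $\|x-y\|/\sigma$-close. Two laws whose log-likelihood ratio is at most $g$ in absolute value are $g$-close.
- Under adaptive composition, the values of $g^2$ add. Common mixtures and post-processing preserve closeness.
- $g$-close laws satisfy $\approx_{\varepsilon',e^{-\Lambda}}$ with $\varepsilon'=g^2/2+g\sqrt{2\Lambda}$.

Also, for $0\le\varepsilon,\varepsilon'\le1$, the definition gives
$$\delta_{\varepsilon+\varepsilon'}(P,P'')\le e\,\big(\delta_\varepsilon(P,P')+\delta_{\varepsilon'}(P',P'')\big). \tag{7}$$

Increase $\Lambda$ by a large absolute constant, which only affects $C$ in (5), and put $\zeta=e^{-\Lambda}$. The choice of $\tau$ ensures that $\kappa\tau\le1$, $p\tau\le1$ and $1/\tau\le2(\kappa+p)$.

Divide $[T]$ into blocks of length $\tau$, where only the first block may be shorter. View the publishing noise as one more block of $\tau$ empty rounds, followed by Gaussian noise of variance $\tau\sigma^2$.

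**Lemma C.1.** *Let $I,I'$ be consecutive blocks. Consider two runs from the same state at the start of $I$, whose deleted sets differ in $k$ rounds, all in $I$. Their states at the end of $I'$ are $e^4k\Delta/(\sigma\sqrt\tau)$-close.*

*Proof.* If $\tau=1$, compare the two Gaussians in the single round of $I$ and post-process. This uses only $\|\Psi_t(w)-w\|\le\Delta$, and covers the last claim of Theorem 4.1.

Otherwise use the same noise for both runs in $I$. By (1), they leave $I$ at distance at most $z=e^2k\Delta$. In the $i$-th round of $I'$, apply the common update map to both runs. Then shift the second run's noise by a fraction $1/(\tau-i+1)$ of the gap.

By induction, the gap after this round is at most $ze^{2\kappa i}(\tau-i)/\tau$, and the shift has norm at most $e^2z/\tau$. The runs therefore meet at the end of $I'$. Each shift is determined by the past, so the shifted and unshifted noise sequences are $e^2z/(\sigma\sqrt\tau)$-close. Post-processing completes the proof. ∎

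**Lemma C.2.** *Let $O\subseteq[T]$ be the union of the odd blocks, or the union of the even blocks. Fix arbitrary rates $\mathbf r$ in $[0,1]$ on $[T]\setminus O$. Let $\mathbf p,\mathbf q\in[0,p]^O$ satisfy $\|\mathbf p-\mathbf q\|_2\le\rho$. Then*
$$\mathbb E_{X\sim\pi_{\mathbf p}}\,\delta_{\varepsilon/4}\big(\bar P_{(\mathbf 1_X,\mathbf r)},\bar P_{(\mathbf p,\mathbf r)}\big)=O(T\zeta),\qquad \delta_{\varepsilon/4}\big(\bar P_{(\mathbf p,\mathbf r)},\bar P_{(\mathbf q,\mathbf r)}\big)=O(T\zeta).$$

*Proof.* Pair each block $I_j\subseteq O$ with its successor, and put $X_j=X\cap I_j$. Let $K_j^x$ be the kernel across this pair when $x\subseteq I_j$ is deleted and the successor's deletions are drawn with rates $\mathbf r$. These kernels have positive Lebesgue densities.

*Making the likelihood ratios bounded.* For $|x|\le\lceil2\Lambda\rceil$, Lemma C.1 gives $K_j^x\approx_{\varepsilon_0,\zeta}K_j^\emptyset$ from every state, where
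$$\varepsilon_0=O\big(\Lambda^{3/2}\Delta/(\sigma\sqrt\tau)\big)\le1/6 .$$
Clip the density $dK_j^x/dK_j^\emptyset$ to $[e^{-\varepsilon_0},e^{\varepsilon_0}]$, which changes it by at most $2\zeta$ in $L^1$. Then add a constant to restore mean one. The resulting kernel $\tilde K_j^x$ is within total variation $2\zeta$ of $K_j^x$, and satisfies (3) with $\gamma=3\varepsilon_0$.

For larger $x$, put $\tilde K_j^x=K_j^\emptyset$. This case has probability at most $\zeta$ per block, because $\Pr(|X_j|\ge k)\le(p\tau)^k/k!\le1/k!$.

Let $Q_x$ be the published law under the modified kernels. Whether $X$ is drawn from $\pi_{\mathbf p}$ or $\pi_{\mathbf q}$,
$$\mathbb E\,\mathrm{TV}\big(Q_X,\bar P_{(\mathbf 1_X,\mathbf r)}\big)\le3T\zeta. \tag{8}$$

*First bound.* Take $h=p\tau$ and $R=T\Delta+\sigma\sqrt{2(T+2\tau)\ln(2d/\zeta)}$. By (1), a Gaussian tail bound and (8), we have $\bar Q(\|W\|_\infty>R)\le4T\zeta$. Since $\Delta/\sigma\le p^{-1/2}$ and $\tau\le1/p$, we have $B=O(d\Lambda)$. Therefore
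$$\gamma\big(\Lambda+\sqrt{hB\Lambda}\big)=O\Big(\Lambda^{5/2}\frac\Delta\sigma\big(\tau^{-1/2}+\sqrt{pd}\big)\Big),$$
which is at most $\varepsilon/256$ by (5). Apply Theorem 3.1 with $\varepsilon/4$, and then (7) and (8).

*Second bound.* Average $\tilde K_j^{X_j}$ under $\pi_{\mathbf p}$ and under $\pi_{\mathbf q}$. The two averages have densities at least $1/2$ with respect to $K_j^\emptyset$, and these densities differ by at most $2\gamma\sum_{t\in I_j}|p_t-q_t|$. Their log-ratio is thus at most $4\gamma\sqrt\tau\,\|(\mathbf p-\mathbf q)_{I_j}\|_2$ in absolute value.

By composition, the two averaged chains are $g$-close with $g=4\gamma\sqrt\tau\rho=O(\Lambda^{3/2}\Delta\rho/\sigma)$. By (5), $g^2/2+g\sqrt{2\Lambda}\le\varepsilon/4$. Apply (7) and (8) again. ∎

To prove the theorem, start from $P_S=\bar P_{\mathbf 1_S}$. Replace $\mathbf 1_S$ by $\mathbf p$ on the odd blocks, conditionally on the rest of $S$, and then on the even blocks. Lemma C.2 and (7) give
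$$\mathbb E\,\delta_{\varepsilon/2}(P_S,\bar P_{\mathbf p})=O(T\zeta).$$
By Markov's inequality, $\delta_{\varepsilon/2}(P_S,\bar P_{\mathbf p})\le\delta/6$ with probability at least $1-\beta$. This event does not depend on $\mathbf q$.

Two applications of the second bound of Lemma C.2 give $\delta_{\varepsilon/2}(\bar P_{\mathbf p},\bar P_{\mathbf q})\le\delta/6$ for every admissible $\mathbf q$. Now apply (7). ∎

### C.2 Proof of Corollary 4.2

The count $|S_{\le t-1}|$ is a sum of independent indicators, with mean between $p_0(t-1-H)$ and $p_0t$. Apply Bernstein's inequality and use $\min\{p,\Lambda/t\}\le\sqrt{p\Lambda/t}$. With probability at least $1-\beta/2$, for all $t$,
$$|q_t-p_0|\le p\min\{1,(H+1)/t\}+O\big(\sqrt{p\Lambda/t}\big).$$
The squares of these errors sum to $O(p^2H+p\Lambda^2)$.

At time $t$, the set $S_{\le t}$ has a product law. Its rates lie in $[0,p]$ and equal $p_0$ outside the last $H$ rounds. Apply Theorem 4.1 at each $t$, with $\rho^2=O(p^2H+p\Lambda^2)$ and failure probability $\beta/(2T)$. ∎

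### C.3 Proof of Proposition 4.3

Condition on the requests. Since $\|\nabla F_t(\Psi_t(w))-\nabla F_t(w)\|\le\kappa L$, smoothness gives
$$\mathbb EF(w_t)\le\mathbb EF(w_{t-1})-\frac1{2\lambda}\mathbb E\|\nabla F(w_{t-1})\|^2+\frac{\kappa L^2}\lambda+\frac M2(\Delta^2+d\sigma^2).$$
Sum over $t$ and use $M\lambda\Delta^2=\kappa L^2$. Finally, $\mathbb E\|\nabla F(\tilde w_t)\|^2\le2\mathbb E\|\nabla F(w_t)\|^2+2M^2d\nu^2$, and $M^2\nu^2\le2M\lambda\sigma^2$. ∎

## D Missing Details from Section 5

### D.1 Parameters

Take $k=d-1$ in part (a). Rescale space so that $\max\{\sigma,\sigma_0\}=1$, and keep writing $\Delta$ for the rescaled step bound. There are two cases.

- **Low noise:** $\sigma\le\sigma_0=1$. Then $\Delta=1600\ell/\sqrt\kappa$.
- **High noise:** $\sigma=1>\sigma_0$. In part (a), the inequality $\sigma_0<\sigma_*/(C\ell)$ forces $pd\ge\kappa$. Hence $\Delta^2pd\ge\sigma_*^2/2\ge1$.

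Put
$$D=\min\{\sqrt\kappa,\Delta/6\},\quad r=50\ell/D,\quad \alpha=D/r,\quad R=\sqrt{\ell T},\quad n=2\lfloor T/(12k)\rfloor .$$
In the low-noise case, $D=\sqrt\kappa$ and $\Delta=32r$. In both cases and both parts, the hypotheses give $TD^2\ge(C/36)k^2\ell^2$. For large $C$ it follows that
$$n\ge\max\{T/(7k),128\ell\},\qquad Dn\ge200R,\qquad \alpha n\ge50\ell,\qquad 3r\le\sqrt n. \tag{9}$$

Call $S$ *regular* if it retains at least half of every interval of length at least $64\ell$. By Hoeffding's inequality, $S\sim\pi_p$ is regular with probability at least $1-T^{-6}$.

Let $\mathcal N$ be the event that, in every coordinate, the training noise summed over any interval $J$ has absolute value at most $4\sqrt{\ell|J|}$, and the publishing noise has absolute value at most $4R$. Then $\Pr(\mathcal N^c)\le4T^{-5}$.

For regular $S$ and every interval $J$,
$$D\,|J\setminus S|-4\sqrt{\ell|J|}\ \ge\ D|J|/4-r. \tag{10}$$
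For $|J|\ge64\ell$, this follows from $D|J|/4-4\sqrt{\ell|J|}\ge-16\ell/D$. For shorter $J$, it follows from $4\sqrt{\ell|J|}+D|J|/4\le48\ell$.

Let $\phi(x)$ be $\alpha x$ clipped to $[-3D,3D]$. It is linear on $[-3r,3r]$, and $|\phi(x)|\ge D$ when $|x|\ge r$.

**Lemma D.1.** *For regular $S$, on the event $\mathcal N$, the following hold for each coordinate.*

*(i) Suppose that retained rounds apply $x\mapsto x-\phi(x)$, starting from $|x|\le4R$. Within $n$ rounds the coordinate enters $[-r,r]$. It then stays in $[-3r,3r]$ for as long as this rule is used.*

*(ii) Suppose that retained rounds apply $x\mapsto x+\phi(x)$, or apply $x\mapsto x+\alpha x$. Once $|x|\ge3r$, the sign is preserved, and $|x|\ge2r+Di/4$ after $i$ further rounds.*

*Proof.* (i) A step has length at most $3D+4\sqrt\ell\le r$, so it cannot jump across $[-r,r]$. By (10), $i$ consecutive steps started outside $[-r,r]$ reduce $|x|$ by at least $Di/4-r$. With (9), this gives entry within $n$ rounds. A later excursion starts at $|x|\le2r$ and gains at most $r$.

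(ii) While $|x|\ge r$, every retained round pushes outward by at least $D$. Apply (10) inductively. ∎

### D.2 The hard tasks

Divide the first $3nk\le T/2$ rounds into $k$ windows, each with three stages of $n$ rounds. Let $J_j$ be the middle stage of window $j$, and put
$$Z_j=\sum_{t\in J_j\setminus S}(-1)^t .$$

**Lemma D.2.** *For every table $f:\{\pm1\}^k\to\{\pm1\}$, there are tasks satisfying Assumption 2.1 with the following property. For every regular $S$, retraining without $S$ determines independent random signs $u_1,\dots,u_k$ such that:*

*(i) With probability at least $1-1/T$, the first $k+1$ coordinates of the published model have signs $(u,f(u))$.*

*(ii) Suppose that $Z_j\ne0$. In the low-noise case, $u_j=\operatorname{sign}Z_j$. In the high-noise case,*
$$\operatorname{sign}(Z_j)\,\mathbb Eu_j\ge c\min\{1,\Delta|Z_j|/\sqrt n\}.$$

*Proof.* Let $\Psi(x)=x+v(x)$ be a scalar map, where $|v|\le\Delta$ and $v$ is $\alpha$-Lipschitz. It is the update map of the loss defined by $F'=-\lambda\,v\circ\Psi^{-1}$. This loss is $L$-Lipschitz, and its derivative has Lipschitz constant at most $\lambda\alpha/(1-\alpha)\le\lambda\kappa$. We may therefore specify scalar tasks by their update maps.

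*Recording the request.* Tasks in window $j$ depend only on coordinate $j$, and use the following maps.

| Stage | High noise | Low noise |
|---|---|---|
| 1 | $x-\phi(x)$ | $x-\phi(x)$ |
| 2 | $x+(-1)^t\Delta/2$ | $x+(-1)^t\Delta/2-\omega(x)$ |
| 3 | $x+\phi(x)$ | $x+\phi(x-8r)$ |

Here $\omega$ has period $16r=\Delta/2$. It equals $\phi(x)$ on $[-4r,4r]$ and $\phi(8r-x)$ on $[4r,12r]$. All these maps have the required form. Given $S$, the coordinates evolve independently during the windows.

*Low noise.* Work on $\mathcal N$. In stage 2, subtract from the coordinate the pushes $(-1)^t\Delta/2$ made so far. By periodicity, the remainder continues the dynamics of stage 1. Lemma D.1(i) shows that stage 2 ends within $3r$ of $16rZ_j$, and hence at distance at least $5r$ from $8r$. Put $u_j=1$ if $Z_j\ge1$, and $u_j=-1$ otherwise. Lemma D.1(ii), applied to $x-8r$, and (9) show that the window ends with $u_jx\ge22R$.

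*High noise.* Let $x^0$ be the coordinate at the end of stage 1. Its law is symmetric, and $|x^0|\le3r\le\sqrt n$ with probability at least $1/2$.

During the first half of stage 3, also run the linear map $x\mapsto(1+\alpha)x$ from the same point, with the same noise and deletions. Its final value is
$$\Pi\cdot\big(x^0+\Delta Z_j/2+G\big),\qquad \Pi\ge(1+\alpha)^{n/4}\ge T^6,$$
where $\Pi$ is determined by $S$, and $G$ is a centered Gaussian independent of $x^0$ with variance $V\in[n,2n]$. Let $u_j$ be the sign of this value. By the symmetry of $x^0$,
$$\mathbb Eu_j=\mathbb E\left[\Phi\Big(\frac{x^0+\Delta Z_j/2}{\sqrt V}\Big)-\Phi\Big(\frac{x^0-\Delta Z_j/2}{\sqrt V}\Big)\right],$$
where $\Phi$ is the standard normal distribution function. The integrand has the sign of $Z_j$. Restricting to $|x^0|\le\sqrt n$ gives (ii).

Except with probability $T^{-6}$, the linear process ends with absolute value at least $3r$. The true and linear processes agree up to and including the first time that $|x|\ge3r$. On $\mathcal N$, Lemma D.1(ii) shows that neither changes sign afterwards. The window then ends with $u_jx\ge Dn/8\ge22R$.

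*Reading the table.* Let $x$ now denote the first $k$ coordinates, and $y$ the next one. Define
$$s(x)=\sum_{j=1}^k(1-|x_j|/R)_+^2,\qquad \chi(x)=f(\operatorname{sign}x)\,(1-s(x))_+^2 .$$
Both $\chi$ and its gradient vanish on the coordinate hyperplanes. Within each orthant, $\|\nabla s\|=2\sqrt s/R$ and $\|\nabla^2s\|\le2/R^2$ almost everywhere. Hence $\|\nabla\chi\|\le4/R$, and $\nabla\chi$ is $12/R^2$-Lipschitz.

Choose $g$ with $g(y)=y$ for $|y|\le100R$, such that $|g|\le200R$, $|g'|\le1$, and $g'$ is $1/R$-Lipschitz. All remaining tasks are
$$F(x,y)=-\lambda A\,\chi(x)g(y),\qquad A=64\sqrt{\ell/T}.$$
The function $F/\lambda$ is $O(\sqrt{\ell/T})$-Lipschitz and $O(1/T)$-smooth. The lower bound on $TD^2$ gives Assumption 2.1.

When all $|x_j|\ge R$ and $|y|+A\le100R$, the optimality condition shows that this task fixes $x$ and adds $Af(\operatorname{sign}x)$ to $y$. On the events above, these conditions hold in all remaining rounds, because $u_jx_j\ge18R$ and $|y|\le68R$. At least $T/4$ of these rounds are retained, so they move $y$ by at least $16R$ in the direction $f(u)$. Training and publishing noise contribute at most $8R$ to any coordinate. A union bound proves (i). ∎

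### D.3 Proof of Theorem 5.1

For sets $G_S\subseteq\{\pm1\}^k$, let $E_{S,f}$ be the event that the first $k+1$ coordinates of the published model have signs $(u,f(u))$ for some $u\in G_S$.

**Lemma D.3.** *Consider a request distribution with $\Pr_S(u\in G_S)\le e^{-I}$ for every $u$. Suppose that, for every $f$, we have $P_S(E_{S,f})\ge0.99$ with probability at least $0.99$ over $S$. If a $b$-bit algorithm $(1,1/20)$-certifies $S$ with probability at least $0.9$ for every $f$, then $b\ge e^I/4$.*

*Proof.* Draw $f$ uniformly and independently of $S$. Certification implies that the algorithm's output lies in $E_{S,f}$ with probability at least $0.89\,(1-0.01e-0.05)\ge0.81$.

Condition on the memory and the random string, and let $m_u$ be the conditional mean of $f(u)$. The entries of $f$ are independent fair signs. Pinsker's inequality and subadditivity of entropy therefore give
$$\mathbb E\sum_um_u^2\le2b\ln2 .$$

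Under this conditioning, $f$ is independent of the request and the output. Let $a_u$ be the conditional probability that the output has address $u$ and that $u\in G_S$. Then $a_u\le e^{-I}$ and $\sum_ua_u\le1$. By Cauchy–Schwarz,
$$0.81\le\frac12+\frac12\,\mathbb E\sum_ua_u|m_u|\le\frac12+\frac12\sqrt{2be^{-I}\ln2}.$$
Hence $b\ge e^I/4$. ∎

*Part (a).* Under $\pi_p$, the $Z_j$ are i.i.d. and symmetric, with variance $s^2=np(1-p)$ and fourth moment at most $s^2+3s^4$. Put $z_j=\operatorname{sign}(Z_j)\mathbf 1\{Z_j^2>s^2/2\}$. The Paley–Zygmund inequality gives
$$\varpi:=\Pr(z_j\ne0)\ge\frac{s^2}{4(1+3s^2)}\ge c\min\{1,pn\}.$$
When $z_j\ne0$, we have $Z_j^2\ge c\max\{1,pn\}$. For regular $S$, Lemma D.2 then gives $z_j\mathbb Eu_j\ge\theta$. Here $\theta=1$ in the low-noise case, and in the high-noise case
$$\theta^2=c\min\{1,\Delta^2\max\{1,pn\}/n\}.$$

Let $N$ be the number of nonzero $z_j$, and let $I=\theta^2\varpi k/16$. If $N\ge\varpi k/2$, define
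$$G_S=\Big\{u:\sum_jz_ju_j\ge\theta N/2\Big\}.$$
Otherwise let $G_S$ be empty.

Given the support of $z$, its signs are independent and uniform. Hoeffding's inequality gives $\Pr_S(u\in G_S)\le e^{-I}$ for every fixed $u$. For regular $S$ with $N\ge\varpi k/2$, the same inequality applied to the independent $u_j$ gives
$$P_S(E_{S,f})\ge1-e^{-I}-1/T .$$
Such requests have probability at least $1-e^{-\varpi k/8}-T^{-6}$.

Finally, use $nk\ge T/7$, the identity $\min\{1,pn\}\max\{1,pn\}=pn$, and, in the high-noise case, $\Delta^2pd\ge\sigma_*^2/2$. These give
$$I\ge c\min\{d,\ pT,\ \sigma_*^2/\sigma^2\}.$$
For large $C$, the hypotheses of Lemma D.3 hold, and part (a) follows.

*Part (b).* Draw $z\in\{\pm1\}^k$ uniformly. In each $J_j$, delete $\lceil pn/2\rceil$ rounds spaced four apart, with their parity chosen so that $Z_j=z_j\lceil pn/2\rceil$. Every such request is regular and has size at most $pT/12+k\le pT$.

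In the high-noise case, the bound on $\sigma$ gives $\Delta|Z_j|/\sqrt n\ge\Delta p\sqrt n/2\ge1$. In both cases, therefore, $z_j\mathbb Eu_j\ge\theta$ for an absolute constant $\theta>0$. Define $G_S$ as above, with $N=k$ and $\varpi=1$. The same two Hoeffding bounds hold with $I=\theta^2k/16$, and Lemma D.3 gives $b\ge\frac14e^{ck}$. ∎
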